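# One Tree for All k: Preserving Embeddings for Metric Min-Sum Clustering and their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *min-sum $k$-clustering* one splits an $n$-point metric space $(P,d)$ into $k$ clusters so that the total distance within clusters is smallest. Czumaj and Sohler call a metric $d'\ge d$ *$\alpha$-preserving* if it raises the optimum by a factor of at most $\alpha$. For any one $k$, a 2-preserving tree metric exists trivially. We ask how well a *single* tree can do for *all* $k$ at once, and we determine the answer up to a factor of $\log\log n$.

We first show that every metric space has one ultrametric that is $\mathcal O(\log n)$-preserving for every $k$, and that it can be found in deterministic polynomial time. This factor was previously known for a random tree, in expectation for each $k$ separately.

We then show that no tree can beat $\Omega(\log n/\log\log n)$ in the worst case, although a constant is possible for $k$-median. If the tree must have low cost on some constant-factor approximate clustering for every $k$, then $\Theta(\log n)$ is the exact answer. For weighted instances with $N$ locations the answer is $\Theta(N)$ for trees and $\Theta(\log N)$ for Euclidean space, the same as for preserving all distances.

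The upper bound rests on a general embedding theorem. For any $L$ weightings of the pairs of points, one ultrametric has average stretch $\mathcal O(L+\log n)$ under each of them. This is optimal, and improves on the $\mathcal O(L\log n)$ obtained from probabilistic tree embeddings.

## 1 Introduction

The number of clusters in a data set is seldom known in advance, so a compact representation of the data should be usable for every $k$. A tree is a natural candidate. It takes $\mathcal O(n)$ words instead of $\Theta(n^2)$, and clustering problems on trees can be approached by dynamic programming. However, a tree that has to approximate every distance may need distortion $\Omega(n)$ [22].

In their work on min-sum clustering, Czumaj and Sohler [10] proposed to ask for less. An *$\alpha$-preserving embedding* may stretch distances arbitrarily, provided that it contracts none and that the optimum of a given problem grows by a factor of at most $\alpha$. They named trees and Euclidean spaces as possible targets, in the hope that tailoring the embedding to the problem would beat the general distortion bounds.

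For a fixed $k$, the existence of such a tree is immediate. Turn each optimal cluster into a star around its best center and connect the centers by any tree. The result is 2-preserving, but it merely records one solution. The notion becomes a question about the geometry of $(P,d)$ when $k$ is not fixed:

> *What is the least $\alpha$ such that every $n$-point metric space has one tree metric that is $\alpha$-preserving for min-sum $k$-clustering for all $k$ simultaneously?*

We have not found this question in the literature.

### 1.1 Related work

Bartal, Charikar and Raz [5] gave the first polylogarithmic approximation for min-sum $k$-clustering with arbitrary $k$. Behsaz et al. [7] improved the ratio to $\mathcal O(\log n)$. Both algorithms solve the problem on a random tree [4, 13]. For small $k$, the sublinear-time algorithm of [10] has been improved to an approximation scheme [17]. Dallal and Krauthgamer [11] give coresets for doubling metrics and dimension reduction for Euclidean inputs. These representations, like those in [10], are built for a given $k$ and grow with it.

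**Embeddings into a single tree.** A minimum spanning tree has distortion at most $n-1$. Abraham, Bartal and Neiman [2] construct one ultrametric with constant average distortion, but average distortion does not control min-sum costs [10, Section 5.1]. Elkin, Filtser and Neiman [12] show that one tree can give the $j$-th point distortion $\mathcal O(\alpha_j)$ whenever $\alpha_j$ is non-decreasing and $\sum_j1/\alpha_j\le1$. This protects a few points, whereas a clustering involves all of them.

**One structure for many objectives.** Constant-factor hierarchical clusterings exist for $k$-median [18, 21]. One tree serves all concave costs in single-sink network design [15]. Mendel and Naor [20] reduce a broad class of clustering problems to random ultrametrics at a loss of $\mathcal O(\log^2n)$.

### 1.2 New contributions

First, we prove that one ultrametric is $\mathcal O(\log n)$-preserving for all $k$, and we compute it in deterministic polynomial time (Theorem 10). The factor does not depend on the aspect ratio of the metric.

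Second, we prove a lower bound of $\Omega(\log n/\log\log n)$ for all trees, including trees with Steiner points (Theorem 15). Preserving embeddings thus improve exponentially on the distortion bound $\Theta(n)$, and essentially no further. We do not close the remaining factor of $\log\log n$. It disappears if the clustering that is cheap in the tree must also be a constant-factor approximation in $(P,d)$, in which case the answer is $\Theta(\log n)$ (Theorems 8 and 15). For Euclidean targets we prove $\Omega(\log\log n)$, and leave open the gap to Bourgain's $\mathcal O(\log n)$.

Third, we show that the advantage over ordinary embeddings vanishes when points have multiplicities. With $N$ locations, the optimal factors are $\Theta(N)$ for trees and $\Theta(\log N)$ for $\ell_1$ and $\ell_2$ (Corollary 16). Moreover, a class of target spaces allows a constant $\alpha$ for all unweighted instances only if every finite metric embeds into it with constant distortion (Corollary 17).

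The bounds on preserving embeddings also hold for balanced $k$-median.

**New concepts and techniques.** The main tool is Theorem 6, which serves $L$ weightings of the pairs with stretch $\mathcal O(L+\log n)$ each. In particular, $\log n$ weightings can be served at the worst-case price of one. Each weighting holds a balance. It is charged for the pairs that a ball cuts and credited for the pairs that the ball touches. We show that some radius does not increase the sum of the reciprocals of the balances.

The lower bounds come from planting a graph in a clustering instance. As $k$ decreases, two light groups of points first form a cluster together and are then absorbed by two different heavy groups. Each such event forces one edge of the graph to remain short.

### 1.3 Comparison with related techniques

**Random trees.** It suffices to preserve one optimal clustering for each power of two in the range of the optimal costs. Adding their normalized costs and applying [13] gives a single tree with factor $\mathcal O(\log n\cdot\log(n\Delta))$, where $\Delta$ is the aspect ratio. This is $\mathcal O(\log^2n)$ even for polynomial $\Delta$. The loss arises because a bound on the sum does not prevent one clustering from receiving all of the stretch.

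Our construction borrows several ideas. Region growing is as in [14]. The choice of a center with minimum local growth is from [1], and the telescoping over scales is from [13]. The reciprocal potential is a scalar version of the barrier in [6]. The new step is to apply region growing to the decrease of the barrier itself. Section 4.2 combines multiplicative weights [3] with the round-or-cut principle [9]. Geometrically growing multiplicities appear in the min-sum lower bounds of [11].

**Nested solutions.** For $k$-median, the nesting argument of [18, 21] already answers our question with a constant. We recall it for contrast.

Scale $d$ so that all distances exceed 1. Let $O_j$ be a smallest center set of $k$-median cost at most $6^j$. Put $S_0=P$, and obtain $S_j$ by moving each point of $O_j$ to its nearest point in $S_{j-1}$. Then $d(v,S_j)\le2d(v,O_j)$ for $v\in S_{j-1}$. Joining each $v\in S_{j-1}\setminus S_j$ to its nearest point in $S_j$ gives a tree. The total tree distance $a_j$ from the points to their first ancestors in $S_j$ satisfies $a_0=0$ and $a_j\le3a_{j-1}+2\cdot6^j$. Hence $a_j\le4\cdot6^j$, and the tree is 24-preserving for all $k$.

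By Theorem 15, this statement has no analogue for min-sum clustering.

## 2 Preliminaries

Let $(P,d)$ be a metric space with $n\ge2$ points, and let $E$ be the set of its unordered pairs. We write $B(z,r)$ for the closed ball in $P$. Logarithms are binary. Running times refer to rational inputs written in binary.

A *$k$-clustering* $\mathcal C$ is a partition of $P$ into at most $k$ sets. Its cost $\mathit{cost}_d(\mathcal C)$ is the sum of $d(e)$ over the pairs $e\in E$ that lie within a cluster. The minimum cost is $\mathit{Opt}_k(d)$. It is non-increasing in $k$ and positive for $k<n$.

The *balanced $k$-median* problem charges $\min_{z\in P}|C|\sum_{p\in C}d(p,z)$ for a cluster $C$. This is at least the min-sum cost of $C$, by the triangle inequality, and at most twice that cost, by averaging over $z\in C$. We therefore treat only min-sum clustering.

**Definition 1 (Preserving and faithful metrics)** *Let $d'\ge d$ be a metric on $P$. It is* simultaneously $\alpha$-preserving *if $\mathit{Opt}_k(d')\le\alpha\,\mathit{Opt}_k(d)$ for all $k$. It is* $(c,\alpha)$-faithful *if for every $k$ there is a $k$-clustering $\mathcal C$ with*
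$$\mathit{cost}_d(\mathcal C)\le c\,\mathit{Opt}_k(d)\qquad\text{and}\qquad \mathit{cost}_{d'}(\mathcal C)\le\alpha\,\mathit{Opt}_k(d).$$

A $(c,\alpha)$-faithful metric is simultaneously $\alpha$-preserving. Since $d'\ge d$, the converse holds for $c\ge\alpha$.

**Definition 2 (Demands and overlap)** *A* demand *is a function $w:E\to\mathbb R_{\ge0}$. We write $w(d)=\sum_ew(e)d(e)$. A finite family of demands has* overlap *at most $L$ if, for every $x>0$, at most $L$ of them are positive on some pair $e$ with $x\le d(e)\le nx$.*

Any family of $L$ demands has overlap at most $L$.

We call an ultrametric *dyadic* if its nonzero distances are powers of two. Such a metric is the leaf metric of a 2-hierarchically separated tree. We use the following known results.

- **(F1)** There is a deterministic polynomial-time $\mathcal O(1)$-approximation for balanced $k$-median on such trees [7]. Hence min-sum $k$-clustering on dyadic ultrametrics has a $\beta$-approximation for an absolute constant $\beta$.
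- **(F2)** Every embedding of the $m$-cycle into a weighted tree, with Steiner points allowed, has distortion $\Omega(m)$ [22].
- **(F3)** For prime $m$, join each $x\in\mathbb Z_m$ to $x\pm1$ and to $x^{-1}$, where $0^{-1}=0$. These graphs are bounded-degree expanders [16], so their embeddings into $\ell_1$ or $\ell_2$ have distortion $\Omega(\log m)$ [19].
- **(F4)** Every $N$-point metric embeds into $\ell_1$ and $\ell_2$ with distortion $\mathcal O(\log N)$ [8].

## 3 A partitioning scheme for many demands

In this section we construct one ultrametric for a given family of demands. We first show how to cut out a single ball, and then apply this step at all scales.

### 3.1 The algorithm CutBall

Fix a scale $r>0$. A pair $e$ is *short* if $d(e)\le r/(2n^2)$. For $z\in P$ define
$$\gamma_r(z)=\frac{|B(z,5r)|}{|B(z,r/2)|},\qquad \lambda_r(z)=\lceil\log(1+\gamma_r(z))\rceil .$$

The algorithm receives a nonempty set $X\subseteq P$. It has access to probability distributions $q_t$ on $E$ and to *balances* $g_t>0$ with $\sum_t1/g_t\le1$.

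Let $z\in X$ minimize $\gamma_r$, and write $\gamma=\gamma_r(z)$ and $\lambda=\lambda_r(z)$. Let $F$ be the set of pairs within $X$ that have an endpoint in $B(z,2r)$. A set $Y\subseteq X$ *cuts* a pair within $X$ if it contains exactly one endpoint. The *charge* and the *credit* of $Y$ are
$$\mathit{ch}_t(Y)=r\sum_{e\in F\text{ cut by }Y}\frac{q_t(e)}{d(e)},\qquad
\mathit{cr}_t(Y)=\lambda\sum_{e\in F}q_t(e)\Big(\frac1\gamma+\mathbf 1[e\cap Y\ne\emptyset]\Big).$$

```
CutBall(X, r)
    choose z in X minimizing γ_r(z)
    for each distinct set Y = X ∩ B(z,ρ) with r ≤ ρ < 2r do
        g'_t ← g_t + cr_t(Y) − ch_t(Y)/8   for all t
        if Y cuts no short pair, all g'_t > 0, and Σ_t 1/g'_t ≤ 1 then
            g_t ← g'_t for all t;  return Y
```

There are at most $n$ sets to try. The next lemma shows that one of them passes the test.

**Lemma 3** *CutBall always returns a set.*

**Proof:** Write $Y_\rho=X\cap B(z,\rho)$ and $\chi_t(\rho)=\mathit{ch}_t(Y_\rho)$. For $r\le\rho\le2r$ let
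$$V_t(\rho)=\frac{q_t(F)}\gamma+\frac1r\int_r^\rho\chi_t(\tau)\,d\tau .$$
The radii that cut a pair $e$ form an interval of length at most $d(e)$. If $e$ is cut at some radius $\tau\le\rho$, then $e$ meets $Y_\rho$. Therefore
$$\frac1r\int_r^\rho\chi_t(\tau)\,d\tau\ \le\ q_t(\{e\in F:e\cap Y_\rho\ne\emptyset\})\ \le\ q_t(F)\ \le\ 1. \tag{1}$$
It follows that $\lambda V_t(\rho)\le\mathit{cr}_t(Y_\rho)$ and $V_t(2r)\le(1+\gamma)V_t(r)$.

Put $h_t(\rho)=g_t+\lambda V_t(\rho)$ and
$$D(\rho)=\sum_t\Big(\frac1{g_t}-\frac1{h_t(\rho)}\Big).$$
The function $D$ is continuous and piecewise smooth. Outside a finite set of radii,
$$D'(\rho)=\frac\lambda r\sum_t\frac{\chi_t(\rho)}{h_t(\rho)^2}\ \ge\ 0 . \tag{2}$$
Each map $v\mapsto1/g_t-1/(g_t+\lambda v)$ is increasing and concave, and vanishes at 0. Hence $D(2r)\le(1+\gamma)D(r)$.

We now exclude three sets of radii in $[r,2r)$, each of measure at most $r/4$.

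1. *Radii that cut a short pair.* There are at most $n^2/2$ short pairs, and each excludes measure at most $r/(2n^2)$.
2. *Radii with $\chi_t(\rho)>4g_t$ for some $t$.* By (1) and Markov's inequality, their measure is at most $\sum_tr/(4g_t)\le r/4$.
3. *Radii with $rD'(\rho)>4\lambda D(\rho)$.* If $D(r)=0$, then $D$ vanishes identically and there are none. Otherwise $\int_r^{2r}D'/D\le\ln(1+\gamma)\le\lambda$, and Markov's inequality applies again.

Take a remaining radius $\rho$ at which (2) holds. Since $\chi_t/8\le g_t/2\le h_t/2$, we have $g'_t\ge h_t-\chi_t/8>0$. We use $1/(1-x)\le1+2x$ for $0\le x\le1/2$, and then (2), to obtain
$$\sum_t\frac1{g'_t}\ \le\ \sum_t\frac1{h_t}+\frac14\sum_t\frac{\chi_t}{h_t^2}
\ =\ \sum_t\frac1{h_t}+\frac{rD'}{4\lambda}
\ \le\ \sum_t\frac1{h_t}+D\ =\ \sum_t\frac1{g_t}\ \le\ 1 .$$
Thus $Y_\rho$ passes the test. □

### 3.2 The partitioning scheme

Let $(w_t)$ be a family of demands with overlap at most $L$, where $L\ge1$. Scales are powers of two. A pair $e$ is *relevant* at scale $r$ if $r/(2n^2)<d(e)\le8r$. This happens for at most $J=\lceil\log(16n^2)\rceil$ consecutive scales.

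We group the scales into *phases* of $J$ consecutive scales. A pair is relevant in a phase if it is relevant at one of its scales, so each pair is relevant in at most two phases.

For a given phase, let $\mu_t$ be the sum of $w_t(e)d(e)$ over the pairs relevant in it. Demand $t$ is *active* if $\mu_t>0$. For an active demand, let $q_t(e)=w_t(e)d(e)/\mu_t$ on these pairs and $q_t(e)=0$ elsewhere.

The lengths of the pairs relevant in a phase lie within a factor $(16n^2)^2\le n^{12}$ of each other. Hence at most $12L$ demands are active, and initial balances $g_t=12L$ satisfy $\sum_t1/g_t\le1$.

```
BuildTree(P, d, (w_t))
    r ← the least power of two with 8r ≥ diam(P);  Π ← {P}
    while Π contains a set with more than one point do
        if r is the first scale of a phase then
            compute q_t and set g_t ← 12L for the active demands
        Π' ← ∅
        for each X in Π do
            while X ≠ ∅ do
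                Y ← CutBall(X, r)
                u(e) ← 8r for every pair e cut by Y
                add Y to Π';  X ← X \ Y
        Π ← Π';  r ← r/2
    return u
```

**Lemma 4** *The output $u$ is a dyadic ultrametric with $d\le u\le16n^2d$. Every pair is cut exactly once, at a scale where it is relevant.*

**Proof:** The sets produced at scale $r$ have diameter less than $4r$. So the algorithm terminates, and all sets have diameter at most $8r$ when scale $r$ begins. A pair cut at scale $r$ therefore has $d(e)\le8r=u(e)$. It is not short, so it is relevant and $u(e)<16n^2d(e)$. The partitions are nested and the assigned values decrease, so $u$ is an ultrametric. □

Next we bound the credit.

**Lemma 5** *In one phase, an active demand receives total credit at most $6J+12\log n$.*

**Proof:** Fix a pair $e=\{x,y\}$ and a scale $r$, and consider the calls at this scale in which $e\in F$. In each of them $x\in X$, so $\lambda\le\lambda_r(x)$ by the choice of the center. At most one of these calls returns a set that meets $e$.

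The centers of these calls are at pairwise distance more than $r$, because a later center lies outside every ball removed earlier from the same set. Their balls $B(z,r/2)$ are thus disjoint. Each center is within distance $2r$ of $x$ or of $y$. If $d(z,x)\le2r$, then
$$B(z,r/2)\subseteq B(x,5r/2)\subseteq B(z,5r).$$
Summing over such centers gives
$$\sum_z\frac1{\gamma_r(z)}\le\sum_z\frac{|B(z,r/2)|}{|B(x,5r/2)|}\le1 .$$
The same holds for $y$. So $e$ contributes at most $3\lambda_r(x)q_t(e)$ to the credit at scale $r$.

Finally,
$$\lambda_r(x)\le2+\log|B(x,8r)|-\log|B(x,r/2)| .$$
Over the $J$ scales of a phase, the right-hand side telescopes to at most $2J+4\log n$. The lemma follows from $\sum_eq_t(e)=1$. □

We can now state the result of this section.

**Theorem 6** *For every family of demands with overlap at most $L$, there is a dyadic ultrametric $u$ with $d\le u\le16n^2d$ such that every demand $w$ of the family satisfies*
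$$w(u)\le\mathcal O(L+\log n)\cdot w(d).$$
*It can be computed in deterministic polynomial time.*

**Proof:** Fix a demand $t$ and a phase in which it is active. By Lemma 3 its balance stays positive. By Lemma 5 its total charge in the phase is therefore at most $8(12L+6J+12\log n)$.

A pair $e$ cut at a scale $r$ of this phase is relevant in the phase, so
$$w_t(e)u(e)=8\mu_t\cdot r\,\frac{q_t(e)}{d(e)} .$$
The pairs cut in this phase thus contribute at most $64(12L+6J+12\log n)\mu_t$ to $w_t(u)$. Phases in which $t$ is inactive contribute nothing. The values $\mu_t$ of all phases sum to at most $2w_t(d)$, which proves the bound.

The number of scales is polynomial in the input size, and each scale makes at most $n$ calls. Each balance is a sum of polynomially many rationals of polynomial length. □

Both terms are necessary, even for general trees. For $L\le n$, take the edges of an $L$-cycle as $L$ separate demands and apply (F2). A single demand on the edges of an expander needs $\Omega(\log n)$ [4].

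## 4 An O(log n)-preserving embedding for all k

The optimal costs may fall into $n-1$ widely separated ranges. However, each clustering depends mainly on a polynomial range of distances, which keeps the overlap logarithmic. For $b>0$ let
$$E_b=\{e\in E:\ b/n^4\le d(e)\le b\}.$$

**Lemma 7** *(a) Let $c>1$. A family with at most one demand $w_j$ for each integer $j$, supported on $E_{c^j}$, has overlap at most $5\log_cn+1$.*

*(b) Let $u\le16n^2d$ and $\mathit{cost}_d(\mathcal C)\le b$. Then the pairs outside $E_b$ contribute at most $8b$ to $\mathit{cost}_u(\mathcal C)$.*

**Proof:** The interval $[x,nx]$ meets $[c^j/n^4,c^j]$ only if $x\le c^j\le n^5x$. This gives (a).

For (b), a pair within a cluster has length at most $b$. If it is not in $E_b$, then $d(e)<b/n^4$, and so $u(e)\le16b/n^2$. There are at most $n^2/2$ pairs. □

### 4.1 Existence of a faithful ultrametric

**Theorem 8** *For every fixed $c>1$, every $n$-point metric space has a $(c,\mathcal O(\log n))$-faithful ultrametric.*

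**Proof:** For each $j$ such that some $\mathit{Opt}_k(d)$ lies in $(c^{j-1},c^j]$, let $\mathcal C_j$ be an optimal clustering for the smallest such $k$. Let $w_j$ be the indicator of the pairs of $E_{c^j}$ that lie within a cluster of $\mathcal C_j$. Theorem 6 and Lemma 7 give one ultrametric $u$ with $\mathit{cost}_u(\mathcal C_j)=\mathcal O(\log n)\cdot c^j$ for all $j$.

Given $k<n$, choose $j$ with $c^{j-1}<\mathit{Opt}_k(d)\le c^j$. Then $\mathcal C_j$ has at most $k$ clusters and meets both conditions of Definition 1. The case $k=n$ is trivial. □

The proof uses only that solutions are sets of pairs, charged by total length, and that feasibility is monotone in $k$. It therefore applies also to capacitated $k$-median and to $k$-MST.

### 4.2 Finding the embedding in polynomial time

The proof of Theorem 8 needs optimal clusterings. Replacing them by the solutions of [7] would cost a second logarithm. Instead, we learn suitable demands from the trees that fail.

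Let $j$ range over the integers from $\lceil\log\min_ed(e)\rceil$ to $\lceil\log\sum_ed(e)\rceil$. This range contains $\lceil\log\mathit{Opt}_k(d)\rceil$ for every $k<n$. Let $\sigma=\mathcal O(\log n)$ be a positive integer bounding the factor in Theorem 6 for $L=\lceil5\log n\rceil+1$. Put $\eta=1/(16n^2)$ and $R=64n^3$.

For each $j$ we keep a number of clusters $k_j$, a failure counter $f_j$, and weights $y_j(e)$ for $e\in E_{2^j}$. To *reset* $j$ means to set $f_j=0$ and all $y_j(e)=1$. The demand $w_j$ equals $y_j(e)/d(e)$ on $E_{2^j}$ and is zero elsewhere.

```
OneTree(P, d)
    for each j do  k_j ← 1;  reset j
    repeat
        u ← BuildTree(P, d, (w_j))
        for each j do  C_j ← the k_j-clustering of (P,u) given by (F1)
        if cost_u(C_j) ≤ β(3σ+8)·2^j for all j then return u
        choose an index j that violates this bound      // j fails
        y_j(e) ← y_j(e)·(1 + η·u(e)/d(e))  for all e in E_{2^j}
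        f_j ← f_j + 1
        if f_j = R then  k_j ← k_j + 1;  reset j
```

**Lemma 9** *If $k_j$ is increased from $k$ to $k+1$, then $\mathit{Opt}_k(d)>2^j$.*

**Proof:** Let $u_1,\dots,u_R$ be the ultrametrics on which $j$ failed since its last reset, and put $s_i(e)=u_i(e)/d(e)$. By Theorem 6 and Lemma 7(a), the weights before the $i$-th update satisfy
$$\sum_ey_j(e)s_i(e)\le\sigma\sum_ey_j(e).$$
Each update thus multiplies the total weight by at most $1+\eta\sigma$. After $R$ updates, the total is at most $n^2\exp(\eta\sigma R)$.

On the other hand, $\eta s_i(e)\le1$, and $1+x\ge\exp(x/2)$ on $[0,1]$. So the final weight of $e$ is at least $\exp\big(\frac\eta2\sum_is_i(e)\big)$. Comparing the two bounds, every $e\in E_{2^j}$ satisfies
$$\frac1R\sum_{i=1}^Rs_i(e)\ \le\ 2\sigma+\frac{4\ln n}{\eta R}\ \le\ 3\sigma .$$

Suppose that a $k$-clustering $\mathcal C$ has $\mathit{cost}_d(\mathcal C)\le2^j$. By the last inequality and Lemma 7(b), the average of $\mathit{cost}_{u_i}(\mathcal C)$ is at most $(3\sigma+8)2^j$. For some $i$, the algorithm of (F1) then returned cost at most $\beta(3\sigma+8)2^j$. This contradicts the failure of $j$ on $u_i$. □

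**Theorem 10** *Given an $n$-point metric space, one can compute in deterministic polynomial time an ultrametric that is simultaneously $\mathcal O(\log n)$-preserving for min-sum $k$-clustering and for balanced $k$-median.*

**Proof:** Since $\mathit{Opt}_n(d)=0$, Lemma 9 shows that $k_j\le n$ throughout. Each index therefore fails at most $nR$ times, and the number of rounds is polynomial. Each weight is a product of at most $R$ rationals of polynomial length, so every round takes polynomial time.

Let $u$ be the output. For $k<n$, put $j=\lceil\log\mathit{Opt}_k(d)\rceil$. Lemma 9 gives $k_j\le k$, and hence
$$\mathit{Opt}_k(u)\ \le\ \mathit{cost}_u(\mathcal C_j)\ \le\ \beta(3\sigma+8)2^j\ \le\ 2\beta(3\sigma+8)\,\mathit{Opt}_k(d).$$
For balanced $k$-median we lose a further factor of 2. □

## 5 Planting a graph in a clustering instance

In this section we show that the optimal costs, taken over all $k$, can force an embedding to respect every edge of a given graph.

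A *chorded path* is an unweighted graph $G$ on $\{1,\dots,m\}$ formed by the path edges $\{i,i+1\}$ and a matching of *chords* $\{a_j,a'_j\}$, $1\le j\le s$. The $m$-cycle is a chorded path. So is the graph in (F3) once its loops are dropped: inversion fixes $0$ and $m-1$, so the edge between these two vertices can join the matching.

**The construction.** Let $c\ge1$ and $M=\lceil400c\rceil$. The instance $P(G,c)$ consists of the following *groups* of points.

- For each vertex $i$, a heavy group $H_i$ of $W_i=M^{2s+1+i}$ points is placed at $i$.
- For each chord $j$, there are two light groups $A_j$ and $A'_j$ of $M^{2j}$ points each. The group $A_j$ is placed at a new leaf, attached to $a_j$ by an edge of length $M^{2j+1}/W_{a_j}$. The group $A'_j$ is attached to $a'_j$ in the same way.

The number of points is $n\le M^{2m+2}$, and the new edges have lengths in $[1/n,1/M]$. Points of different groups are at their shortest-path distance. Distinct points of one group are at distance $n^{-2}$. This is a metric, and the pairs within groups contribute at most 1 to the cost of any clustering. Everything below remains valid if the distance within groups is 0 instead.

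For distinct groups $X$ and $Y$, let $\kappa(X,Y)=|X|\,|Y|\,d(X,Y)$. This is the price of placing them in one cluster.

**Definition 11 (Exposed pairs)** *A pair of groups $\{X,Y\}$ is* exposed *if, for some $k$, there is a family $\mathcal F$ of $k+1$ groups, including $X$ and $Y$, such that*

1. *$\mathit{Opt}_k(d)\le10\,\kappa(X,Y)$, and*
2. *every other pair $\{X',Y'\}$ in $\mathcal F$ has $\kappa(X',Y')\ge\frac M2\kappa(X,Y)$.*

We call the pairs $\{A_j,A'_j\}$, $\{A_j,H_{a_j}\}$, $\{A'_j,H_{a'_j}\}$ and $\{H_i,H_{i+1}\}$ *links*. Each group lies in at most three links.

**Lemma 12** *Every link is exposed.*

**Proof:** To *absorb* a light group means to put it in the cluster of the heavy group to which it is attached. Since the chords form a matching, a heavy group absorbs at most one light group.

Let $\mathcal F_j$ consist of all heavy groups and all light groups of index at least $j$. By construction,
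$$M^{4j}\le\kappa(A_j,A'_j)\le2M^{4j},\qquad\kappa(A_j,H_{a_j})=\kappa(A'_j,H_{a'_j})=M^{4j+1}.$$
Every other pair in $\mathcal F_j$ has $\kappa\ge M^{4j+2}$. For a link containing a light group of index above $j$, this follows from the same formulas. Any remaining pair is at distance at least 1, and its two sizes are at least $M^{2j}$ and $M^{2j+2}$.

*The link $\{A_j,A'_j\}$.* Take $\mathcal F=\mathcal F_j$, which satisfies condition 2. Absorb the light groups of index below $j$, unite $A_j$ with $A'_j$, and make no other merges. This gives $|\mathcal F|-1$ clusters of total cost at most
$$\kappa(A_j,A'_j)+2\sum_{i<j}M^{4i+1}+1\ \le\ 2\kappa(A_j,A'_j).$$

*The link $\{A_j,H_{a_j}\}$.* Take $\mathcal F=\mathcal F_j\setminus\{A'_j\}$, which satisfies condition 2. Absorbing all light groups of index at most $j$ gives $|\mathcal F|-1$ clusters. Their cost is at most $2\sum_{i\le j}M^{4i+1}+1\le3M^{4j+1}$. The link $\{A'_j,H_{a'_j}\}$ is symmetric.

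*The link $\{H_i,H_{i+1}\}$.* Take $\mathcal F=\{H_i,\dots,H_m\}$ and write $\kappa=W_iW_{i+1}$. Every other pair in $\mathcal F$ has price at least $M\kappa$. Absorb all light groups, and then unite the clusters of $H_1,\dots,H_{i+1}$. This gives $m-i=|\mathcal F|-1$ clusters.

Before the union, the cost is at most $3M^{4s+1}\le\kappa$, and the cluster of $H_a$ has at most $2W_a$ points. For $a<b$, points in the clusters of $H_a$ and $H_b$ are at distance at most $2(b-a)$. Substituting $a=i-x$ and $b=i+1-y$, we see that the union adds at most
$$8\sum_{a<b\le i+1}(b-a)W_aW_b\ \le\ 8\kappa\sum_{x,y\ge0}(x+1)M^{-x-y}\ =\ \frac{8\kappa}{(1-1/M)^3}\ \le\ 9\kappa .$$
□

Now let $d'$ be $(c,\alpha)$-faithful for $P(G,c)$. A clustering may split a group, and $d'$ may scatter its points. We deal with both by sampling. For a link $\{X,Y\}$, call $(x,y)\in X\times Y$ *tight* if $d'(x,y)\le200\alpha\,d(X,Y)$.

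**Lemma 13** *For every link $\{X,Y\}$, at least $9/10$ of the pairs in $X\times Y$ are tight.*

**Proof:** Let $k$ and $\mathcal F$ be as in Definition 11, and write $\kappa=\kappa(X,Y)$. There is a $k$-clustering $\mathcal C$ with $\mathit{cost}_d(\mathcal C)\le10c\kappa$ and $\mathit{cost}_{d'}(\mathcal C)\le10\alpha\kappa$.

Choose one point uniformly and independently from each group of $\mathcal F$. Let $\pi(X',Y')$ be the probability that the points chosen from $X'$ and $Y'$ share a cluster. Then
$$\sum_{\{X',Y'\}\subseteq\mathcal F}\pi(X',Y')\,\kappa(X',Y')\ \le\ \mathit{cost}_d(\mathcal C).$$
By condition 2, the probabilities of all pairs other than $\{X,Y\}$ sum to at most $20c/M\le1/20$. Two of the $k+1$ chosen points always share a cluster, so $\pi(X,Y)\ge19/20$.

Let $\pi'$ be the probability that the points from $X$ and $Y$ share a cluster but are not tight. Then $\pi'\cdot200\alpha\kappa\le\mathit{cost}_{d'}(\mathcal C)$, so $\pi'\le1/20$. □

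**Theorem 14** *Let $G$ be a chorded path on $m$ vertices, and let $d'$ be $(c,\alpha)$-faithful for $P(G,c)$. Then there are points $x_1,\dots,x_m$ such that*
$$d_G(i,j)\ \le\ d'(x_i,x_j)\ \le\ 1200\,\alpha\,d_G(i,j)\qquad\text{for all }i,j.$$

**Proof:** Call $x\in X$ *typical* for a link $\{X,Y\}$ if it is tight with more than half of $Y$, and likewise for points of $Y$. By Lemma 13, at most $1/5$ of a group is not typical for a given link. Hence each group $X$ has a point $x_X$ that is typical for all of its at most three links.

Consider a link $\{X,Y\}$. The point $x_X$ is tight with more than half of $Y$, and so with some typical $y\in Y$. Both $y$ and $x_Y$ are tight with more than half of $X$, so they have a common tight partner. Therefore
$$d'(x_X,x_Y)\le600\alpha\,d(X,Y).$$

Put $x_i=x_{H_i}$. A path edge of $G$ is a link of length 1. A chord is a sequence of three links of total length at most $1+4/M\le2$. So $d'(x_i,x_j)\le1200\alpha$ for every edge of $G$, and the upper bound follows by the triangle inequality. The lower bound holds because $d'\ge d$. □

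## 6 Lower bounds for trees and other target spaces

We now apply Theorem 14 to cycles and expanders.

**Theorem 15** *For each of the following statements and all sufficiently large $n$, there is a metric space with at most $n$ points for which it holds.*

1. *For a given constant $c\ge1$, every $(c,\alpha)$-faithful tree metric has $\alpha=\Omega(\log n)$.*
2. *Every simultaneously $\alpha$-preserving tree metric has $\alpha=\Omega(\log n/\log\log n)$.*
3. *Every simultaneously $\alpha$-preserving $\ell_1$ or $\ell_2$ metric has $\alpha=\Omega(\log\log n)$.*

**Proof:** For the first statement, let $G$ be the $m$-cycle, where $m$ is the largest integer with $\lceil400c\rceil^{2m+2}\le n$. Then $m=\Theta(\log n)$. Theorem 14 and (F2) give $\alpha=\Omega(m)$.

For the other two statements, use $P(G,m)$, where $m$ is the largest prime with $(400m)^{2m+2}\le n$. Then $m=\Theta(\log n/\log\log n)$. We may assume $\alpha\le m$, in which case a simultaneously $\alpha$-preserving metric is $(m,\alpha)$-faithful. For the cycle, Theorem 14 and (F2) give $\alpha=\Omega(m)$. For the expander, Theorem 14 and (F3) give $\alpha=\Omega(\log m)$. □

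The coresets of [10] are weighted instances. Such an instance has $N$ locations with integer multiplicities, and the copies of a location may go to different clusters. In this setting our question has an exact answer.

**Corollary 16** *For weighted instances with $N$ locations, the best factor of a simultaneously preserving embedding is, in the worst case, $\Theta(N)$ for trees and $\Theta(\log N)$ for $\ell_1$ and $\ell_2$.*

**Proof:** With distance 0 within groups, $P(G,m)$ is a weighted instance with $m+2s\le2m$ locations. The proof of Theorem 15 gives the lower bounds $\Omega(m)$ and $\Omega(\log m)$. A minimum spanning tree of the locations and (F4) give the matching upper bounds. □

Finally, a constant factor is out of reach for every class of targets that is not already universal.

**Corollary 17** *Suppose that every finite metric space has a simultaneously $\alpha$-preserving embedding into a member of a class $\mathcal H$. Then every finite metric space embeds into a member of $\mathcal H$ with distortion at most $2400\alpha$.*

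**Proof:** By Theorem 14 with $c=\alpha$, it suffices to embed a given $t$-point metric $(Z,\delta)$ into a chorded path with distortion 2.

Let $K$ be large. Take a path $Q_x$ with $t-1$ vertices for each $x\in Z$, and a path $Q_{xy}$ with $\lceil K\delta(x,y)\rceil$ edges for each pair. Join the two ends of $Q_{xy}$ by chords to $Q_x$ and $Q_y$, using each vertex at most once. Concatenate all these paths by connecting paths of length at least $K\cdot\mathrm{diam}(Z)$.

Represent $x$ by any vertex of $Q_x$. The route through $Q_{xy}$ from $x$ to $y$ has length at most $K\delta(x,y)+2t$. Any simple route either traverses a whole connecting path or follows a chain of paths $Q_{zz'}$ from $x$ to $y$. In both cases its length is at least $K\delta(x,y)$. The distortion is thus at most 2 for large $K$. □

## References

[1] I. Abraham, Y. Bartal, and O. Neiman. Advances in metric embedding theory. *Proc. 38th STOC*, 2006.

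[2] I. Abraham, Y. Bartal, and O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. *Proc. 18th SODA*, 2007.

[3] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8, 2012.

[4] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. 37th FOCS*, 1996.

[5] Y. Bartal, M. Charikar, and D. Raz. Approximating min-sum k-clustering in metric spaces. *Proc. 33rd STOC*, 2001.

[6] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

[7] B. Behsaz, Z. Friggstad, M. R. Salavatipour, and R. Sivakumar. Approximation algorithms for min-sum k-clustering and balanced k-median. *Algorithmica*, 81(3), 2019.

[8] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52, 1985.

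[9] R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. 11th SODA*, 2000.

[10] A. Czumaj and C. Sohler. Small space representations for metric min-sum k-clustering and their applications. *Theory of Computing Systems*, 46(3), 2010.

[11] A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum k-clustering. arXiv:2610.38920, 2026.

[12] M. Elkin, A. Filtser, and O. Neiman. Prioritized metric structures and embedding. *Proc. 47th STOC*, 2015.

[13] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3), 2004.

[14] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2), 1996.

[15] A. Goel and I. Post. One tree suffices: a simultaneous O(1)-approximation for single-sink buy-at-bulk. *Proc. 51st FOCS*, 2010.

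[16] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

[17] Karthik C. S., E. Lee, Y. Rabani, C. Schwiegelshohn, and S. Zhou. A fixed parameter sublinear time approximation scheme for metric min-sum clustering. arXiv:2610.15148, 2026.

[18] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39(8), 2010.

[19] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2), 1995.

[20] M. Mendel and A. Naor. Maximum gradient embeddings and monotone clustering. *Combinatorica*, 30(5), 2010.

[21] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *Journal of Computer and System Sciences*, 72(3), 2006.

[22] Y. Rabinovich and R. Raz. Lower bounds on the distortion of embedding finite metric spaces in graphs. *Discrete & Computational Geometry*, 19(1), 1998.
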